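Claude

*Autonomous unpublished manuscript*

Research Article

# Recovery of Sparse Signals via Modified Hard Thresholding Pursuit under Lower-Order Restricted Isometry Conditions

Modified hard thresholding pursuit (MHTP) takes its gradient step at a convex combination, with weight $\lambda$, of the last two iterates. It is known to converge when the restricted isometry constant of the measurement matrix satisfies $\delta_{3s}<1/\sqrt3$. In this paper, we lower the order of this condition. For step sizes in explicit intervals, we prove linear convergence up to the noise level, from arbitrary $s$-sparse initial points, in three cases: $\delta_{2s}<25/49\approx0.510$ with $\lambda=2/3$; $\delta_{\lceil12s/5\rceil}<0.58$ with any $\lambda\in(0,1]$; and $\delta_{\lceil5s/2\rceil}<0.6$ with $0.45\le\lambda\le0.7$. Examples with nonzero initial points show that an order-$2s$ guarantee of this kind cannot exceed $1/2$ for hard thresholding pursuit, or $5/9$ for MHTP, whatever the parameters. In each of the three cases, MHTP is stable, and it recovers every $s$-sparse signal from accurate measurements in $O(s)$ iterations when the conditions hold with a fixed margin.

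## 1. Introduction

Compressed sensing seeks a sparse signal $x\in\mathbb R^n$ from measurements $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $e$ is noise. For a sparsity level $s$, the usual model is

$$\min_z\Big\{\tfrac12\|y-Az\|_2^2:\ \|z\|_0\le s\Big\}.\tag{1}$$

Optimization, greedy, and thresholding methods for (1) are commonly compared through the restricted isometry property (RIP) [1, 2]. For basis pursuit, Cai and Zhang [3] established the sharp condition $\delta_{2s}<1/\sqrt2$. Hard thresholding methods have inexpensive iterations but more restrictive guarantees. Foucart [4] introduced hard thresholding pursuit (HTP) and proved its convergence under $\delta_{3s}<1/\sqrt3$. For iterative hard thresholding (IHT) [5], Zhao and Luo [6] reached $\delta_{3s}<(\sqrt5-1)/2$. The guarantees for the recent scaled-gradient variants [7] stay within these constants. At order $2s$, Xie [8] obtained $\delta_{2s}<0.3568$ for IHT and $\delta_{2s}<1/\sqrt7\approx0.378$ for HTP. Jain et al. [9] obtained essentially $\delta_{2s}<1/2$ for orthogonal matching pursuit with replacement, which exchanges one index per iteration.

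The closest work is that of Geng et al. [10], who proposed modified hard thresholding pursuit (MHTP). Their main theorem gives convergence for every weight $\lambda\in(0,1]$ under $\delta_{3s}<1/\sqrt3$, with a step size near one. Their experiments favor intermediate weights, although their theory favors $\lambda=1$, which is HTP.

This study makes the following contributions.

(1) We prove that MHTP with $\lambda=2/3$ and a suitable step size converges under

$$\delta_{2s}<25/49\approx0.510.\tag{2}$$

This covers matrices with $\delta_{3s}\ge1$. We are not aware of an earlier order-$2s$ guarantee above $1/2$ for IHT, HTP, or their two-point variants.

(2) We weaken the RIP hypothesis of [10] in both its order and its constant. With suitable step sizes, $\delta_{\lceil12s/5\rceil}<0.58$ suffices for every $\lambda\in(0,1]$, and $\delta_{\lceil5s/2\rceil}<0.6$ suffices for $0.45\le\lambda\le0.7$. In all three cases we also prove stability and, for accurate measurements, an iteration bound independent of the magnitudes of the signal entries.

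(3) We show that, for guarantees valid from arbitrary sparse initial points, the constant in (2) is unattainable by HTP and cannot be raised above $5/9\approx0.556$ for MHTP. The convex combination therefore gives a provable advantage. The exact order-$2s$ threshold remains open.

Our proof adds quadratic inequalities from three consecutive iterations and examines the sum one coordinate at a time. Combining quadratic constraints with a storage function is a standard idea from control theory, applied to optimization algorithms in [11]. One ingredient refines the familiar descent estimate used in [4, 9].

We use the following notation. The vector $x_W$ agrees with $x$ on an index set $W$ and vanishes elsewhere, $\bar W$ is the complement of $W$, and $\langle f,g\rangle_W:=\sum_{i\in W}f_ig_i$. The set $\mathcal L_s(x)$ indexes $s$ largest entries of $x$ in magnitude, with arbitrary tie-breaking unless stated otherwise. Unmarked norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line. Section 2 recalls the algorithm, Section 3 contains the analysis, Section 4 gives worked examples, and Section 5 concludes.

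## 2. Algorithm: MHTP

We study the algorithm of [10] without alteration.

> **Algorithm 1: Modified hard thresholding pursuit (MHTP).**
>
> Input: $A$, $y$, $s$, a step size $\mu>0$, and a weight $\lambda\in(0,1]$.
>
> S1. Choose $s$-sparse vectors $x^0,x^1$.
>
> S2. For $p=1,2,\dots$, compute
> $$u^p=\lambda x^p+(1-\lambda)x^{p-1},\qquad v^p=u^p+\mu A^T(y-Au^p),$$
> $$S^{p+1}=\mathcal L_s(v^p),\qquad x^{p+1}=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{p+1}\}.$$

Table 1 lists the three cases to be analyzed. The number $L$ determines the admissible step sizes. In each case, put

$$\kappa:=\frac{1+d}{1-d}\in(3,4],\qquad K:=\kappa-1,\qquad \lambda_1:=\lambda,\qquad\lambda_2:=1-\lambda.$$

TABLE 1: The three cases.

| Case | Order $t$ | Bound $d$ | Weight $\lambda$ | $L$ | $\kappa$ |
|---|---|---|---|---|---|
| I | $2s$ | $25/49$ | $2/3$ | $6/5$ | $37/12$ |
| II | $\lceil12s/5\rceil$ | $29/50$ | $(0,1]$ | $29/21$ | $79/21$ |
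| III | $\lceil5s/2\rceil$ | $3/5$ | $[0.45,0.7]$ | $3/2$ | $4$ |

## 3. Theoretical Analysis

**Definition 1** [1]. The restricted isometry constant (RIC) $\delta_t$ of $A$ is the least $\delta\ge0$ for which $(1-\delta)\|f\|^2\le\|Af\|^2\le(1+\delta)\|f\|^2$ holds for all $t$-sparse $f$.

Fix a case of Table 1. We call the problem *normalized* if $\mu=L$ and, for some $\Delta>0$,

$$(\kappa^{-1}+\Delta)\|f\|^2\le\|Af\|^2\le(1-\Delta)\|f\|^2\quad\text{for all $t$-sparse }f.\tag{3}$$

A rescaling will reduce the main theorem to this situation. Let $S:=\mathcal L_s(x)$ and $e':=Ax_{\bar S}+e$, so that $y=Ax_S+e'$. Define

$$h^p:=x_S-x^p,\qquad g^p:=A^T(y-Ax^p),\qquad a^p:=h^p-g^p,$$
$$z^p:=x^p+g^p,\qquad w^p:=x^p+Lg^p,$$
$$H_p:=\|h^p\|,\qquad \nu:=\|e'\|,\qquad \Omega_p:=H_p^2+H_{p+1}^2+\nu^2.$$

In a normalized problem, $v^{p+1}=\lambda_1w^{p+1}+\lambda_2w^p$. We begin with coarse estimates of a standard type.

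**Lemma 1.** *For a normalized problem, the following statements hold.*

*(i) If $|W|\le2s$ and $p\ge0$, then $\|g^p_W\|\le H_p+\nu$.*

*(ii) If $p\ge2$, then $\|x_{S\setminus S^p}\|\le H_p\le2\|x_{S\setminus S^p}\|+4\nu$. In particular, $\{H_p\}$ is bounded.*

*(iii) If $p\ge1$, then $H_{p+1}\le C(H_p+H_{p-1}+\nu)$.*

*Proof.* Every submatrix with at most $2s$ columns has norm at most one, which gives (i). Comparing $x^p$ with the feasible vector $x_{S\cap S^p}$ gives $\|Ah^p+e'\|\le\|Ax_{S\setminus S^p}+e'\|$. Hence $\kappa^{-1/2}H_p\le\|x_{S\setminus S^p}\|+2\nu$. Since $h^p$ agrees with $x$ on $S\setminus S^p$, (ii) follows.

For $T=S^{p+1}$, the selection rule gives $\|v^p_{S\setminus T}\|\le\|v^p_{T\setminus S}\|$. Thus $\|x_{S\setminus T}\|\le\sqrt2\|(v^p-x_S)_{S\cup T}\|$. As $w^p-x_S=Lg^p-h^p$, (iii) follows from (i) and (ii). □

The analysis rests on five quadratic quantities. For $p\ge2$ and $q\in\{p+1,p+2\}$, set

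$$\begin{aligned}
N_p(W)&:=\langle a^p,a^p-Kg^p\rangle_W,\\
D_{p,q}&:=K^{-1}\langle a^p-a^q,\ a^p-a^q-K(g^p-g^q)\rangle_{S^p\cup S^q},\\
J_{p,q}&:=\langle h^p,g^q\rangle-\langle h^q,g^p\rangle,\\
U_p&:=\|\tilde g_{S\cup S^{p+2}}\|^2-\langle\tilde h,\tilde g\rangle,\\
Z_p&:=\|v^{p+1}_{S\setminus S^{p+2}}\|^2-\|v^{p+1}_{S^{p+2}\setminus S}\|^2,
\end{aligned}$$

where $\tilde h:=2h^p+2h^{p+1}-h^{p+2}$ and $\tilde g:=2g^p+2g^{p+1}-g^{p+2}$.

**Lemma 2.** *For a normalized problem, let $W\supseteq S\cup S^p$ and $|W|\le t$. Then*

$$N_p(W)\le-\Delta H_p^2+C\nu\sqrt{\Omega_p},\qquad D_{p,q},\,J_{p,q},\,U_p\le C\nu\sqrt{\Omega_p},\qquad Z_p\le0.$$

*Proof.* The last inequality is the selection rule. In the other four quantities, first replace each $g^j$ by $A^TAh^j$, also inside $a^j$.

Let $A_W$ be the submatrix with columns in $W$. Each eigenvalue $\sigma$ of $A_W^TA_W$ lies in $[\kappa^{-1}+\Delta,1-\Delta]$. Therefore

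$$(1-\sigma)(1-\kappa\sigma)\le-K\Delta/2\le-\Delta.$$

Since $h^p$ is supported in $W$, this gives $N_p(W)\le-\Delta H_p^2$. The same argument applied to $h^p-h^q=x^q-x^p$ on $S^p\cup S^q$ gives $D_{p,q}\le0$. Symmetry of $A^TA$ gives $J_{p,q}=0$. Finally,

$$\|A_{S\cup S^{p+2}}^TA\tilde h\|^2\le\|A\tilde h\|^2$$

gives $U_p\le0$. This last step requires no sparsity of $\tilde h$.

Each quantity involves at most $4s$ coordinates. On these coordinates, $A^Te'$ has norm at most $2\nu$ and $A^TAh^j$ has norm at most $2H_j$. Restoring the noise thus changes each quantity by at most $C\nu(H_p+H_{p+1}+H_{p+2}+\nu)$. Lemma 1(iii) completes the proof. □

The next two lemmas are scalar inequalities. The first serves Case I. All decimal coefficients are exact.

**Lemma 3.** *Let $\xi,z,z'\in\mathbb R$ and $\chi,\chi'\in\{0,1\}$. Put $w=1.2^{\chi}z$ and $w'=1.2^{\chi'}z'$. Define*

$$\begin{aligned}
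\Phi_{\chi\chi'}(\xi,z,z'):={}&(\xi-z)^2-\tfrac{67}{30}\chi z(\xi-z)+0.99(\chi-\chi')z^2+0.87\chi'w^2\\
&+\varepsilon_{\chi\chi'}(z-z')^2-0.29(w-w')^2,\\
\Psi_{\chi\chi'}(z,z'):={}&\alpha_\chi z^2+\beta_{\chi'}z'^2+0.2(\chi z+\chi'z')^2-0.29(w+2w')^2,
\end{aligned}$$

*where*

$$(\varepsilon_{00},\varepsilon_{01},\varepsilon_{10},\varepsilon_{11})=(0.42,\,1.41,\,0.42,\,-0.05),$$
$$(\alpha_0,\alpha_1)=(1.11,\,0.89),\qquad(\beta_0,\beta_1)=(1.89,\,2.08).$$

*Let $V_0(\xi,z):=-\frac14(\xi-z)^2$ and $V_1(\xi,z):=-2.4z^2+2.256\xi z-0.488\xi^2$. Then*

$$\Phi_{\chi\chi'}(\xi,z,z')\ge V_{\chi'}(\xi,z')-V_\chi(\xi,z),\qquad\Psi_{\chi\chi'}(z,z')\ge0.\tag{4}$$

*Proof.* Put $Q_{\chi\chi'}:=3[\Phi_{\chi\chi'}+V_\chi(\xi,z)-V_{\chi'}(\xi,z')]$. Then

$$Q_{00}=2.25(\xi-z)^2+0.75(\xi-z')^2+0.39(z-z')^2\ge0.$$

Table 2 gives the symmetric matrices $(m_{ij})$ of the other seven forms, in the variables $(z,z',\xi)$ or $(z,z')$. All leading principal minors are positive, so these forms are positive definite. □

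TABLE 2: Exact matrix entries and lower bounds for the leading minors.

| Form | $m_{11}$ | $m_{12}$ | $m_{22}$ | $m_{13}$ | $m_{23}$ | $m_{33}$ | Second minor | Third minor |
|---|---|---|---|---|---|---|---|---|
| $Q_{01}$ | 5.25 | −3.186 | 10.1772 | −2.25 | −3.384 | 3.714 | 43 | 0.58 |
| $Q_{10}$ | 5.4772 | −0.216 | 1.14 | −2.966 | −0.75 | 2.286 | 6 | 0.09 |
| $Q_{11}$ | 4.8556 | 1.4028 | 5.7972 | −2.966 | −3.384 | 3 | 26 | 0.10 |
| $\Psi_{00}$ | 0.82 | −0.58 | 0.73 | | | | 0.26 | |
| $\Psi_{01}$ | 0.82 | −0.696 | 0.6096 | | | | 0.015 | |
| $\Psi_{10}$ | 0.6724 | −0.696 | 0.73 | | | | 0.006 | |
| $\Psi_{11}$ | 0.6724 | −0.6352 | 0.6096 | | | | 0.006 | |

**Lemma 4.** *Let $(\rho,\gamma,\eta)=(3/7,\,0.354,\,0)$ in Case II and $(1/4,\,0.4486,\,0.022)$ in Case III. For $\chi,\chi',\chi''\in\{0,1\}$, put $\psi:=\lambda_1\chi'+\lambda_2\chi''$. Then, for all real $\xi,z$,*

$$\begin{aligned}
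&(\xi-z)(\xi-z-K\chi z)+\rho(\chi-\psi)z^2+\psi(2dL^\chi\xi z-d^2\xi^2)\\
&\qquad\ge\xi^2\big[\gamma(\psi-\chi)+\eta(|\chi''-\chi'|-|\chi'-\chi|)\big].
\end{aligned}\tag{5}$$

*Proof.* In both cases $L=d/(1-d)$ and $K=2L$. The minimum of the left side over $z$ is $\xi^2f_\chi(\psi)$, where

$$f_0(\psi)=1-d^2\psi-\frac{(1-d\psi)^2}{1-\rho\psi},\qquad f_1(\psi)=1-d^2\psi-\frac{(1+L-dL\psi)^2}{\kappa+\rho(1-\psi)}.$$

As minima of affine functions of $\psi$, both are concave on $[0,1]$. Moreover, $f_0(0)=f_1(1)=0$.

In Case II, $f_0(1)=0.3549>\gamma$ and $f_1(0)=-163/462>-\gamma$. Concavity gives $f_\chi(\psi)\ge\gamma(\psi-\chi)$.

In Case III, direct calculation gives

$$f_0(\psi)=\frac{32}{75}\psi+\frac{49\,\psi(1-\psi)}{75(4-\psi)},\qquad f_1(\psi)=-\frac8{17}(1-\psi)+\frac{1024\,\psi(1-\psi)}{425(17-\psi)}.$$

Since $32/75>\gamma-\eta$ and $8/17<\gamma+\eta$, we obtain

$$f_\chi(\psi)\ge\gamma(\psi-\chi)-\eta|\psi-\chi|+0.14\,\psi(1-\psi).$$

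Now $\psi(1-\psi)=\lambda_1\lambda_2|\chi''-\chi'|$ and $|\psi-\chi|\le|\chi'-\chi|+\lambda_2|\chi''-\chi'|$. Thus (5) follows if $0.14\lambda(1-\lambda)\ge0.022(2-\lambda)$. This holds at $\lambda=0.45$ and $\lambda=0.7$, and hence between them by concavity. □

The storage function that we construct need not be nonnegative. The following lemma shows that boundedness is enough.

**Lemma 5.** *Let $\{\Omega_p\}_{p\ge2}$ be bounded and nonnegative. Suppose that*

$$|F_p|\le M\Omega_p,\qquad F_{p+1}\le F_p-b\,\Omega_p+\zeta,$$

*where $0<b<M$ and $\zeta\ge0$. Then, with $\vartheta:=b/M$,*

$$b\,\Omega_p\le(1-\vartheta)^{p-2}M\Omega_2+3\zeta/\vartheta.$$

*Proof.* We have $F_{p+1}\le F_p-\vartheta|F_p|+\zeta$. If some $F_p$ were below $-\zeta/\vartheta$, the sequence would decrease by at least a fixed positive amount at every later step. This contradicts boundedness, so $F_p\ge-\zeta/\vartheta$ for all $p$.

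Also, $F_{p+1}\le(1-\vartheta)F_p+\zeta$, which gives $F_p\le(1-\vartheta)^{p-2}M\Omega_2+\zeta/\vartheta$. Insert both bounds into $b\,\Omega_p\le F_p-F_{p+1}+\zeta$. □

We can now state the main result.

**Theorem 1.** *Let $(t,d,\lambda,L,\kappa)$ be as in one of the cases of Table 1. Suppose that*

$$\delta_t<d,\qquad\frac{L}{\kappa(1-\delta_t)}<\mu<\frac{L}{1+\delta_t},\tag{6}$$

*and put*

$$\Delta:=\min\Big\{\frac{\mu(1-\delta_t)}L-\frac1\kappa,\ 1-\frac{\mu(1+\delta_t)}L\Big\}>0.$$

*Let $y=Ax+e$, $S=\mathcal L_s(x)$, and $e'=Ax_{\bar S}+e$. For any $s$-sparse $x^0,x^1$, the iterates of MHTP satisfy*

$$\|x^p-x_S\|\le C\Delta^{-1/2}(1-c\Delta)^p\big(\|x^0-x_S\|+\|x^1-x_S\|\big)+C\Delta^{-3/2}\|e'\|\tag{7}$$

*for all $p\ge2$, where $C$ and $c\in(0,1)$ are absolute constants. The step size $\mu=L/(1+d)$ satisfies (6) whenever $\delta_t<d$.*

*Proof.* Multiply $A$, $y$, and $e$ by $\sqrt{\mu/L}<1$, and replace the step size by $L$. The iterates are unchanged, the noise does not increase, and (3) holds. We may therefore assume that the problem is normalized.

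*Step 1: Coordinates and telescoping.* For $p\ge2$, let $\chi_i^p=1$ if $i\notin S^p$ and $\chi_i^p=0$ otherwise. We suppress the index $i$ inside sums and write $\xi=(x_S)_i$. The normal equations give $g^p_{S^p}=0$. Hence, in each coordinate,

$$g^p=\chi^pz^p,\qquad x^p=(1-\chi^p)z^p,\qquad a^p=\xi-z^p,\qquad w^p=L^{\chi^p}z^p.$$

Call a sequence $\{E_p\}$ *admissible* if $|E_p|\le C\Omega_p$. Write $X_p\simeq Y_p$ if $X_p-Y_p=E_{p+1}-E_p$ for an admissible sequence, and write $X_p\succeq Y_p$ if this holds with $\ge$ in place of equality.

By Lemma 1(i), a sum over $S\cup S^p\cup S^{p+1}$ of quadratic forms in $h^p,g^p,h^{p+1},g^{p+1}$ with uniformly bounded coefficients is admissible. The forms may also contain $\xi$ at coordinates outside $S\cap S^p\cap S^{p+1}$, because there $\xi$ equals $0$, $h^p$, or $h^{p+1}$. The time index of such a sum may thus be shifted by one under $\simeq$. If the sum involves a single time, it may be shifted by two. Every shift below is of this kind.

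When two times $p<q$ are considered, unprimed letters refer to $p$ and primed letters to $q$. Put $P_{p,q}:=(z-z')(g-g')$, so that

$$P_{p,q}=\begin{cases}0,&(\chi,\chi')=(0,0),\\ z^2-zz',&(\chi,\chi')=(1,0),\\ z'^2-zz',&(\chi,\chi')=(0,1),\\ (z-z')^2,&(\chi,\chi')=(1,1).\end{cases}\tag{8}$$

For $q\in\{p+1,p+2\}$, we have

$$D_{p,q}=\sum_i(1-\chi\chi')\Big[\frac{(z-z')^2}K+P_{p,q}\Big],\qquad J_{p,q}\simeq\sum_i(\chi-\chi')zz'.\tag{9}$$

The second relation holds because its two sides differ by $\langle x_S,g^q-g^p\rangle=\langle h^q,g^q\rangle-\langle h^p,g^p\rangle$.

In each case, we now find a nonnegative combination $X_p$ of the quantities in Lemma 2 such that $X_p\succeq0$.

*Step 2: Case I.* Let $\rho=0.99$, $\omega_1=1.04$, $\omega_2=0.89$, and $r_j:=\omega_j-\rho$. Then $\lambda_1r_1=1/30=-\lambda_2r_2$. Define

$$X_p:=N_p(S\cup S^p)+0.87Z_p+\frac1{60}U_p+\sum_{j=1}^2\lambda_j\big(\omega_jD_{p,p+j}+\rho J_{p,p+j}\big).$$

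We substitute (9) and treat the coordinates inside and outside $S$ separately.

For $i\in S$, the summand of $U_p$ is $-(\tilde h-\tilde g)\tilde g$, which equals

$$-3(2a^pg^p+2a^{p+1}g^{p+1}-a^{p+2}g^{p+2})-4P_{p,p+1}+2P_{p+1,p+2}+2P_{p,p+2}.$$

After summation over $S$ and shifting, $U_p/60$ thus contributes the summand

$$-0.15\,a^pg^p-\sum_j\lambda_jr_jP_{p,p+j}.$$

The summand of $0.87Z_p$ is

$$0.87\chi^{p+2}\big[\lambda_1(w^{p+1})^2+\lambda_2(w^p)^2-\lambda_1\lambda_2(w^p-w^{p+1})^2\big].$$

Shift its first term back by one, and note that $0.87\lambda_2=0.29$. The result is at least

$$\sum_j\lambda_j\big[0.87\chi^{p+j}(w^p)^2-0.29(w^p-w^{p+j})^2\big].$$

Since $K+0.15=67/30$, the terms carrying the weight $\lambda_j$, with $q=p+j$, add up to

$$\begin{aligned}
a^2-\tfrac{67}{30}ag&+\omega_j(1-\chi\chi')\Big[\frac{(z-z')^2}K+P_{p,q}\Big]-r_jP_{p,q}\\
&+\rho(\chi-\chi')zz'+0.87\chi'w^2-0.29(w-w')^2.
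\end{aligned}$$

By (8), $\omega_j/K\ge0.42$, and $r_j\le0.05$, this is at least $\Phi_{\chi\chi'}(\xi,z,z')$. By Lemma 3, the contribution of $S$ is therefore

$$\succeq\sum_j\lambda_j\sum_{i\in S}\big[V_{\chi^{p+j}}(\xi,z^{p+j})-V_{\chi^p}(\xi,z^p)\big]\simeq0.$$

The last shift is allowed because $V_0$ depends only on $a=\xi-z$.

For $i\notin S$, we have $h^p=-x^p$. Put $B_{p,q}:=|\chi-\chi'|zz'$. The summand of $U_p$ is now

$$4(1-\chi^{p+2})(g^p+g^{p+1})^2+4B_{p,p+1}-2B_{p+1,p+2}-2B_{p,p+2}.$$

After shifting, the $B$-terms of $U_p/60$ become $\sum_j\lambda_jr_jB_{p,p+j}$.

Split the summand $(1-\chi^p)(z^p)^2$ of $N_p$ between $j=1,2$ in the proportions $b_1=0.63$ and $b_2=0.37$. These satisfy $b_j\ge\lambda_j\rho^2/\omega_j$. Discard the nonnegative terms $(z-z')^2/K$ in (9). For $q=p+j$, the terms from $N$, $D$, $J$, and $B$ then total

$$\begin{cases}b_jz^2,&(\chi,\chi')=(0,0),\\ \lambda_j\omega_jz^2,&(\chi,\chi')=(1,0),\\ b_jz^2+\lambda_j(\omega_jz'^2-2\rho zz')\ \ge0,&(\chi,\chi')=(0,1),\\ 0,&(\chi,\chi')=(1,1).\end{cases}$$

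Discard the third line and shift the sum for $j=1$ forward by one. Adding the remaining term of $U_p/60$ and the term of $0.87Z_p$ gives

$$\frac13\sum_{i\in S^{p+2}\setminus S}\Psi_{\chi^p\chi^{p+1}}(z^p,z^{p+1}),$$

which is nonnegative by Lemma 3. Hence $X_p\succeq0$.

*Step 3: Cases II and III.* Take $\rho$ from Lemma 4 and let $k:=t-2s\le s$. The values in Table 1 give

$$\kappa k/s+\rho\ge L^2.\tag{10}$$

For $j=1,2$, let $G_j:=S^{p+j}\setminus(S\cup S^p)$. Form $W_j$ by adding to $S\cup S^p$ the $\min\{k,|G_j|\}$ indices of $G_j$ at which $|z^p|$ is largest. Then $|W_j|\le t$. On $G_j$, the summand of $N_p$ is $\kappa(z^p)^2$. Since $|G_j|\le s$,

$$N_p(W_j)\ge N_p(S\cup S^p)+\frac{\kappa k}s\|z^p_{G_j}\|^2.\tag{11}$$

Define

$$X_p:=Z_p+\sum_{j=1}^2\lambda_j\big[N_p(W_j)+\rho(D_{p,p+j}+J_{p,p+j})\big].$$

Equations (8) and (9) give

$$D_{p,q}+J_{p,q}\succeq\sum_i(\chi^p-\chi^q)(z^p)^2.\tag{12}$$

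In $Z_p$, use $v^2\ge2d\xi v-d^2\xi^2$ on $S$ and convexity of the square outside $S$. Shifting the terms of weight $\lambda_1$ back by one yields

$$Z_p\succeq\sum_j\lambda_j\Big[\sum_{i\in S\setminus S^{p+j}}(2d\xi w^p-d^2\xi^2)-\|w^p_{S^{p+j}\setminus S}\|^2\Big].\tag{13}$$

Insert (11)–(13) into $X_p$. For $i\notin S$, the coefficient of $\lambda_j(z^p)^2$ is $1-\rho$ when $(\chi^p,\chi^{p+j})=(0,1)$. It is $\kappa k/s+\rho-L^2$ when this pair is $(1,0)$, and zero otherwise. By (10), all these coefficients are nonnegative.

For $i\in S$, the summand is the left side of (5) with $z=z^p$ and $(\chi,\chi',\chi'')=(\chi^p,\chi^{p+1},\chi^{p+2})$. The sum over $S$ of the right side of (5) is $\simeq0$, since it consists of differences of shifts of $\sum_i\xi^2\chi^p$ and $\sum_i\xi^2|\chi^{p+1}-\chi^p|$. Hence $X_p\succeq0$.

*Step 4: Convergence.* In every case, the $N_p$-terms of $X_p$ have total weight one. Lemma 2 and $X_p\succeq0$ therefore provide an admissible sequence with

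$$E_{p+1}-E_p\le X_p\le-\Delta H_p^2+C\nu\sqrt{\Omega_p}.$$

The sequence $F_p:=E_p-\frac\Delta2H_p^2$ is also admissible, and

$$F_{p+1}-F_p\le-\frac\Delta2(H_p^2+H_{p+1}^2)+C\nu\sqrt{\Omega_p}\le-\frac\Delta4\Omega_p+\frac{C\nu^2}\Delta.$$

By Lemma 1, $\{\Omega_p\}$ is bounded and $\Omega_2\le C(H_0^2+H_1^2+\nu^2)$. Lemma 5, with $b=\Delta/4$ and an absolute constant $M\ge1$, now gives (7). □

*Remark 1.* The hypothesis $\delta_{3s}<1/\sqrt3$ of [10, Theorem 1] implies the RIP conditions of Cases II and III, and Case II retains every weight $\lambda$. However, the step-size intervals (6) do not in general contain the interval of [10]. We also make no claim that the constants in (7) are better where both theorems apply.

Stability follows at once. Write $\sigma_s(x)_i:=\inf\{\|x-z\|_i:\|z\|_0\le s\}$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\limsup_{p\to\infty}\|x^p-x\|\le C\Delta^{-3/2}\Big(\sigma_s(x)_2+\frac{\sigma_s(x)_1}{\sqrt s}+\|e\|\Big).$$

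*Proof.* By [12, Proposition 3.5], $\|Af\|\le\sqrt{1+\delta_s}\,(\|f\|+\|f\|_1/\sqrt s)$ for every $f$. Apply this to $f=x_{\bar S}$ in (7), and use $\|x^p-x\|\le\|x^p-x_S\|+\sigma_s(x)_2$. □

The termination bound in [10, Theorem 2] depends on the smallest nonzero entry of $x$. For HTP, Bouchot et al. [13] removed such dependence. We do the same for MHTP by counting geometrically decreasing subset sums, a device also used in fractional combinatorial optimization [14].

**Theorem 2.** *Under the assumptions of Theorem 1, let $\|x\|_0\le s$ and $y=Ax$. Then $x^p=x$ for all $p\ge2+sN$, where $N:=\lceil C\Delta^{-1}\ln(2/\Delta)\rceil$ and $C$ is an absolute constant.*

*Proof.* For $p\ge2$, put $m_p:=\max\{\|x_{S\setminus S^p}\|^2,\|x_{S\setminus S^{p+1}}\|^2\}$. Restart Theorem 1 from $x^p,x^{p+1}$ and use Lemma 1(ii). For a sufficiently large $C$, this gives $m_{p+N}\le m_p/2$.

Let $c_1\ge\dots\ge c_s$ be the numbers $x_i^2$, $i\in S$, and let $T_j:=\sum_{i=j}^sc_i$, with $T_{s+1}=0$. For a positive subset sum $\sigma$ of these numbers, take the largest $j$ with $T_j\ge\sigma$. Then $\sigma>T_{j+1}$, so the subset contains an index at most $j$, and $\sigma\ge c_j$. Thus $\sigma\in(T_j/2,T_j]$.

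Each $m_p$ is a subset sum. Each of these $s$ intervals contains at most one of $m_2,m_{2+N},\dots,m_{2+sN}$, so $m_{2+sN}=0$. Lemma 1(ii) and (iii) finish the proof. □

Finally, we bound how much further Theorem 1 could be improved. Matrices with a one-dimensional kernel are a standard source of RIP counterexamples; see [3, 15].

**Theorem 3.** *Let $0\le k<s$ be integers and $\phi:=k/s$. Suppose that ties are resolved in favor of smaller indices.*

*(i) For every $\delta\in\big(\frac{5+\phi}{9-\phi},1\big)$, there are a matrix with $\delta_{2s+k}=\delta$, an $s$-sparse unit vector $x$, and nonzero $s$-sparse initial points such that MHTP with $y=Ax$ satisfies $\|x^p-x\|\ge1$ for all $p$. This holds for all weights in $[0,1]$ and all positive step sizes, even if they vary between iterations.*

*(ii) If $\lambda=1$, the same conclusion holds for every $\delta\in\big(\frac{2+\phi}{4-\phi},1\big)$.*

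*Proof.* Take $q=3$ for (i) and $q=2$ for (ii). Divide $n=(q+1)s$ coordinates into consecutive blocks of size $s$, with normalized indicator vectors $f_0,\dots,f_q$. For $\beta>q-1$, put $f:=\beta f_0-f_1-\dots-f_q$. Choose $A\in\mathbb R^{(n-1)\times n}$ with

$$A^TA=(1+\delta)\Big(I-\frac{ff^T}{\beta^2+q}\Big),\qquad\delta=\frac{\beta^2+1+\phi}{\beta^2+2q-1-\phi}.\tag{14}$$

The maximum of $\|f_W\|^2$ over $|W|=2s+k$ is $\beta^2+1+\phi$. The extreme restricted eigenvalues are therefore $1\pm\delta$, so $\delta_{2s+k}=\delta$. As $\beta$ ranges over $(q-1,\infty)$, $\delta$ covers the stated interval.

Let $x=f_0$ and $\alpha:=\beta/(\beta^2+q-1)$. For $1\le j\le q$, direct calculation gives

$$A^TA(x-\alpha f_j)=(1+\delta)\alpha\Big[\frac{q-1}\beta f_0+\sum_{l\ge1,\ l\ne j}f_l\Big].\tag{15}$$

This vector vanishes on block $j$, so $\alpha f_j$ is the least-squares solution on that block.

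Start with $x^0=x^1=\alpha f_1$, and suppose that all iterates so far lie in $\{\alpha f_1,\dots,\alpha f_q\}$. The point $u^p$ uses at most $q-1$ blocks, so some block $l\ge1$ is unused. By (15), $v^p$ is nonnegative and constant on each block. It is strictly larger on block $l$ than on block $0$, because $\beta>q-1$. Thus $S^{p+1}$ is one of the blocks $1,\dots,q$. By induction, every iterate vanishes on $\operatorname{supp}(x)$. □

*Remark 2.* With $k=0$, Theorems 1 and 3 place the best order-$2s$ constant for MHTP, over all parameters and for arbitrary sparse initial points, in $[25/49,\,5/9]$. For HTP it is at most $1/2$. Also, $(5+\phi)/(9-\phi)<1/\sqrt3$ when $\phi\le0.12$. Hence the constant $1/\sqrt3$ cannot be retained at any order between $2s$ and $2.12s$.

## 4. Numerical Examples

The values in this section come from the formulas above; no simulations are involved.

*4.1. Comparison of Sufficient Conditions.* A normalized Gaussian matrix satisfies $\delta_t<d$ with high probability once $m\ge Cd^{-2}t\ln(en/t)$ [2, Chapter 9]. The ratio $t/(sd^2)$ therefore gives a rough comparison of conditions of different orders, with smaller values being preferable. Table 3 lists this ratio, ignoring ceilings.

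TABLE 3: Comparison of RIP conditions.

| Result | $t/s$ | $d$ | $t/(sd^2)$ |
|---|---|---|---|
| HTP [8] | 2 | 0.378 | 14.00 |
| HTP [4] and MHTP [10] | 3 | 0.577 | 9.00 |
| IHT [6] | 3 | 0.618 | 7.85 |
| Case I, $\mu=147/185$ | 2 | 0.510 | 7.68 |
| Case II, $\mu=1450/1659$ | 2.4 | 0.580 | 7.13 |
| Case III, $\mu=15/16$ | 2.5 | 0.600 | 6.94 |

*4.2. A Cycle Broken by the Convex Combination.* Take (14) with $q=2$, $k=0$, and $\beta=1.02$. Then $\delta_{2s}\approx0.505$. The matrix has $3s$ columns and a nontrivial kernel, so $\delta_{3s}\ge1$. Started from $\alpha f_1$, HTP never recovers $x=f_0$, whatever its step sizes.

Case I applies with $\lambda=2/3$ and $\mu=0.79$. From $x^0=x^1=\alpha f_1$, the coefficients in the basis $(f_0,f_1,f_2)$ are

$$v^1\approx\alpha\,(1.166,\ 1,\ 1.189),\qquad v^2\approx\alpha\,(1.166,\ 1.126,\ 1.063).$$

The first step selects the other incorrect block. In the second step, averaging brings both incorrect blocks below the correct one, and $x^3=x$.

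## 5. Conclusion

With suitable step sizes, MHTP converges under RIP conditions of order below $3s$. Order $\lceil12s/5\rceil$ suffices for every weight, with a constant larger than $1/\sqrt3$. For $\lambda=2/3$, order $2s$ suffices with a constant that HTP cannot attain from arbitrary sparse initial points. Two questions remain. The first is to locate the exact order-$2s$ threshold in $[25/49,\,5/9]$. The second is whether the zero initialization, which Theorem 3 does not cover, permits a larger threshold.
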